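# Minimax Rates for Irregular Data Pipelines: One Echo Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer fed by a slow data pipeline can reuse, or *echo*, its current batch until the next one arrives. The guarantees of Agarwal et al. (2020) cover pipelines that deliver equal batches at equal intervals. We determine the dimension-free minimax rate of smooth stochastic convex optimization, up to polylogarithmic factors, for every sequence of batch sizes and every sequence of lags of at least two steps. The rate is the value of an explicit cut problem, and it depends on the order in which data and computation become available. One algorithm attains it on all pipelines, without knowing the schedule and with at most two gradient evaluations per example. On some pipelines, every method that evaluates each example only once is polynomially worse.

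## 1 Introduction

When an accelerator outruns its data loader, it can either wait or take more steps on the examples it already holds. Choi et al. [5] called the second option data echoing and showed that it can shorten training; see [6] for a recent empirical study. Agarwal, Anil, Koren, Talwar and Zhang [1] gave it a convex theory. With $T$ batches of size $B$ and $K$ steps on each, they obtain excess risk $O(\beta D^2/(KT)+\rho D/\sqrt{BT})$. Here the losses are $\beta$-smooth and $\rho$-Lipschitz, and $D$ bounds the distance to the optimum.

Asynchronous pipelines are less orderly than this. They deliver data in bursts and then stall, and the optimizer learns the length of a stall only when it ends. How much is a stall worth? Does it matter when it occurs? How often should an example be reused, and is reuse ever better than cutting the batch into smaller pieces?

This paper answers these questions for smooth convex losses.

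### 1.1 Technical contributions

A *schedule* $\pi=(B_t,K_t)_{t=1}^T$ says that batch $t$ has $B_t$ examples and remains available for $K_t\ge2$ steps. Let $n=\sum_tB_t$, and let $\sigma^2$ bound the gradient variance at the optimum.

**The rate of every schedule.** We define an explicit quantity $R(\pi)$ and prove that the minimax excess risk equals $\beta D^2R(\pi)$ up to powers of $\log n$ (Theorems 7 and 10). The lower bound applies to randomized algorithms that know the schedule and reuse the current batch freely. Table 1 lists special cases.

| Schedule | Minimax rate |
|---|---|
| $B_t=B$, $K_t=K$ (follows from [17]) | $\dfrac{\beta D^2}{K^2T^2}+\dfrac{\beta D^2}{BT}+\dfrac{\sigma D}{\sqrt{BT}}$ |
| $B_t=B$, any lags, $\sigma\ge\beta D$ | $\displaystyle\max_{0\le s\le T}\min\Big\{\frac{\sigma D}{\sqrt{Bs}},\frac{\beta D^2}{(\sum_{t>s}K_t)^2}\Big\}$ |
| Any schedule, $\sigma=0$ | $\beta D^2/C([T])^2$ (Definition 1) |
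| Any schedule, any $\sigma$ | $\beta D^2R(\pi)$ (Definition 2) |

*Table 1. Rates up to logarithmic factors, each capped at $\beta D^2$.*

**One echo is sufficient.** Our algorithm evaluates each example at most twice and stores $O(\log n)$ vectors. It needs $\beta$, $D$, $\sigma$ and a bound on $\log n$, but no other advance information about the schedule. Further reuse can therefore improve the worst-case rate only by logarithmic factors, however long the stalls are.

**One echo is necessary.** On a schedule with equal batches and a single stall, our algorithm has error $\tilde O(n^{-1/2})$. Every algorithm that evaluates each example once has error $\Omega(n^{-2/5})$ there, however it splits the batches (Theorem 11).

**Order matters.** Moving that stall from the end of the run to the beginning raises the minimax rate to $\tilde\Theta(n^{-2/5})$. A remark in [1] suggests that $KT$ can be replaced by $\sum_tK_t$ when the echoing factor varies. For arbitrary lags, no algorithm has that guarantee.

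### 1.2 Motivation and context

The methods of [1] and minibatch-prox [14] work with the average loss of a batch. The accelerated rate in [1] is limited to quadratics, and Attia and Koren [4] refuted the stability conjecture that would have extended it. We let the optimizer evaluate parts of a batch separately. On a regular schedule it can then split each batch into $K$ pieces and run accelerated minibatch SGD [10, 17], which is optimal without any reuse. In our model, a minimax advantage for echoing can only come from irregularity.

The oracle graphs of [18] and the time-varying computation model of [13] describe irregular resources, but each query there draws a fresh example. Woodworth et al. [15] pointed to repeated access as a way around their lower bound for intermittent communication. Novoselov et al. [11] found the rate with reuse for regular communication rounds under interpolation. Jin et al. [8] improved the trade-off between full-gradient and sample queries when the algorithm decides when to make each. In [8, 11], examples stay available once drawn. Here they expire, and the pipeline fixes the timing.

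### 1.3 The timing problem in data echoing

Take $\beta=D=1$. Error $\epsilon$ requires about $\sigma^2/\epsilon^2$ examples and $\epsilon^{-1/2}$ steps. When these resources arrive at different times, three further restrictions appear.

1. A stretch of the pipeline containing $N$ examples supports only about $\sqrt N$ useful steps.
2. The steps may have to come after the examples, since the examples reveal which problem is to be solved.
3. A gradient measured at a point of error $\epsilon'$ must be corrected before it is used at a better point. Doing this to precision $\epsilon$, or measuring afresh, takes $\min\{\sigma^2,\epsilon'\}/\epsilon^2$ new examples.

The quantity $R(\pi)$ is the largest error that can be forced by chaining these restrictions. The upper bound shows that there are no others.

### 1.4 Overview of techniques

The algorithm tracks the gradient through a binary hierarchy of reference points. This builds on variance reduction [9] and its streaming [7], nested [19] and tree-based [3] forms. Estimation errors persist for many steps, and momentum amplifies them. To control this, each accelerated step starts from an average of earlier iterates at dyadic distances. The potential then telescopes at every scale and leaves negative terms that absorb the errors. Single-scale precedents are the negative momentum of [2] and the proximal pivot of [1]. A greedy step-size rule achieves the optimal total step length online.

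The lower bound uses randomly rotated chains whose links appear only in some examples, as in [11, 16]; see also [15]. We place links of all rarities in a dyadic pattern, which slows the algorithm on every time scale. Branching the chain into a tree lets us join several accuracy levels while keeping the losses Lipschitz.

## 2 Preliminaries

### 2.1 Problem definition

We minimize $F(w)=\mathbb E_\xi f(w,\xi)$ over $\mathbb R^d$, with $d$ arbitrary. Each $f(\cdot,\xi)$ is convex and $\beta$-smooth, and $F$ has a minimizer $w^*$ with
$$\|w^*\|\le D,\qquad \mathbb E\|\nabla f(w^*,\xi)\|^2\le\sigma^2 .$$
For $\rho$-Lipschitz losses one can take $\sigma=\rho$. **From now on $\beta=D=1$.** To recover the general statements, replace $\sigma$ by $\sigma/(\beta D)$ and multiply errors by $\beta D^2$.

Write $\Delta(w)=F(w)-F(w^*)$ and $\delta(x,y)^2=\mathbb E_\xi\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2$. Then $\delta$ satisfies the triangle inequality and $\delta(x,y)\le\|x-y\|$. Averaging the standard inequality for smooth convex functions gives
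$$F(y)+\langle\nabla F(y),x-y\rangle\le F(x)-\tfrac12\delta(x,y)^2. \tag{1}$$
In particular, $\delta(x,w^*)^2\le2\Delta(x)$.

**Optimization algorithms.** The schedule is fixed and the examples are i.i.d. In each of the $K_t$ steps on batch $t$, the algorithm chooses up to $B_t$ pairs consisting of a point and an example from that batch. It receives the value and gradient for each pair. An ordinary batch gradient thus costs one step.

Memory and randomization are unrestricted. The queries and the output $\hat w$ lie in a ball whose radius is arbitrary but independent of $d$. An algorithm is *$k$-look* if it queries each example at most $k$ times.

Set $L=2+\lceil\log_2n\rceil$. The upper bound remains valid with any larger integer $L$.

### 2.2 Capacity and cuts

For an interval $I\subseteq[T]$, let $n(I)=\sum_{t\in I}B_t$ and $K(I)=\sum_{t\in I}K_t$. The next two definitions also apply when some $K_t=1$.

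**Definition 1 (Capacity).** The capacity of an interval $W$ is
$$C(W)=\min\sum_I\min\{K(I),\sqrt{n(I)}\},$$
where the outer minimum is over partitions of $W$ into intervals $I$. We set $C(\emptyset)=0$.

**Definition 2 (Cut).** A cut consists of a partition of $[T]$ into consecutive, possibly empty intervals $A_1,W_1,\dots,A_m,W_m$, and positive *levels* $\epsilon_1,\dots,\epsilon_m$. With $\epsilon_0=\infty$, they must satisfy $\epsilon_1\le1$, $\epsilon_j\le\epsilon_{j-1}/4$, and
$$n(A_j)\le\frac{\min\{\sigma^2,\epsilon_{j-1}\}}{\epsilon_j^2},\qquad C(W_j)^2\le\frac1{\epsilon_j}. \tag{2}$$
The value of the cut is $\epsilon_m$, and $R(\pi)$ is the largest value of a cut.

Thus $A_j$ has too little data for accuracy $\epsilon_j$, and $W_j$ has too few useful steps. We use three elementary facts.

- Capacity is subadditive over adjacent intervals.
- Taking $W_1=[T]$ gives $R(\pi)\ge1/n$. Hence an optimal cut exists by compactness, and it has $m\le1+\log_4n\le L/2$ levels.
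- Suppose (2) holds with *slack* $\Lambda\ge1$, meaning that both right-hand sides are multiplied by $\Lambda$. Then dividing every level by $\Lambda$ gives a cut.

## 3 The single-echo meta-algorithm

**Rounds.** The algorithm works in *rounds* of two steps. The $i$th round on batch $t$ takes $\lceil B_t/(2Li)\rceil$ unused examples, for $i\le\lceil B_t/2\rceil$. These sizes sum to an integer smaller than $B_t/2+\lceil B_t/2\rceil$, so the batch suffices. If a new batch interrupts a round, that round is discarded and the current iteration is restarted. The number of rounds completed on batch $t$ is
$$k_t=\min\{\lfloor K_t/2\rfloor,\lceil B_t/2\rceil\}\ge\tfrac13\min\{K_t,\sqrt{B_t}\}. \tag{3}$$

Let $\pi'$ be the schedule whose batches are the completed rounds, each with lag $1$. Denote its example counts and capacities by $n'$ and $C'$.

**Probes.** A *probe* is a function of $\xi$ of the form $\nabla f(a,\xi)$ or $\nabla f(a,\xi)-\nabla f(a',\xi)$. There are $2L$ slots, each holding at most one probe. Every example of a round goes to an independent uniformly random slot, and the probe in that slot, if any, is evaluated on it. No other queries are made, so the algorithm is two-look.

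The *age* $N$ of a probe is the number of examples in all rounds since its installation. Its *reading* is $2L/N$ times the sum of its evaluations. Conditionally on the history at installation, the reading $G$ of a probe $\mathsf p$ satisfies
$$\mathbb EG=\mathbb E_\xi\mathsf p(\xi),\qquad \mathbb E\|G-\mathbb EG\|^2\le\frac{2L}N\,\mathbb E_\xi\|\mathsf p(\xi)\|^2 . \tag{4}$$

Let $\gamma_j=4^{-j}$ and $j_0=\min\{j\ge0:\gamma_j\le\sigma^2\}$, with $j_0=\infty$ if $\sigma=0$. Put $v_0=\max\{1,\sigma^2\}$ and $v_i=\gamma_i$ for $i\ge1$.

> **Algorithm 1 (Meta-algorithm).** Set $w_0=0$. For phases $j=1,2,\dots$:
>
> 1. Permanently install a probe $\mathsf p_{j-1}$. It is $\nabla f(w_{j-1},\cdot)$ if $j-1\le j_0$, and $\nabla f(w_{j-1},\cdot)-\nabla f(w_{j-2},\cdot)$ otherwise.
> 2. Let $I_j=\{\min(j_0,j-1),\dots,j-1\}$. Run *waiting rounds* until each $\mathsf p_i$ with $i\in I_j$ has age at least $640L^3v_i/\gamma_j^2$. Let $g_0$ be the sum of their readings.
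> 3. Let $w_j$ be the output of Algorithm 2 on input $(w_{j-1},g_0,2^{-j})$.
>
> When the pipeline ends, output the last completed $w_j$.

### 3.1 The inner accelerated method

For $t\ge1$, let $2^{\ell(t)}$ be the largest power of two dividing $t$, and define
$$t^-=t-2^{\ell(t)},\qquad \mathrm{Pa}(t)=\{t-2^k:0\le k\le\ell(t)\}.$$
Write $p\preceq t$ if $p$ is a positive member of the sequence $t,t^-,(t^-)^-,\dots$. Equivalently, $p\le t<p+2^{\ell(p)}$. For $t\le n$ there are at most $L$ such $p$.

Within one call, number the rounds from $1$ and let $n_{p,t}$ count the examples in rounds $p,\dots,t$. Let $\Pi$ denote projection onto the unit ball, and set $\kappa=1/(8L^{5/2})$.

> **Algorithm 2 (Dyadically averaged acceleration).** On input $(w,g_0,\theta)$, set $x_0=y_0=w$ and $z_0=0$. For $t=1,2,\dots$:
>
> 1. Set $\alpha_t=\min\big\{1,\ \min_{p\preceq t}\big(\sqrt{n_{p,t}}-\sum_{s=p}^{t-1}\alpha_s\big)\big\}$ and $\mu_t=\kappa\alpha_t/|\mathrm{Pa}(t)|$.
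> 2. Let $\tilde x_t,\tilde z_t$ be the averages of $x_s,z_s$ over $s\in\mathrm{Pa}(t)$. Set $y_t=(\tilde x_t+\theta\mu_t\tilde z_t)/(1+\theta\mu_t)$.
> 3. Remove the inner probes with index $p\not\preceq t$. Install $\nabla f(y_t,\cdot)-\nabla f(y_{t^-},\cdot)$ with index $t$, and run one round.
> 4. Set $g_t=g_0+\sum_{p\preceq t}G_{p,t}$, where $G_{p,t}$ is the current reading of inner probe $p$.
> 5. Set $z_t=\Pi(\tilde z_t-\mu_tg_t/\theta)$ and $x_t=(\tilde x_t+\theta\mu_tz_t)/(1+\theta\mu_t)$.
> 6. If $\kappa\sum_{s\le t}\alpha_s\ge9L/\theta$, remove all inner probes and return $\sum_{s\le t}\alpha_sx_s/\sum_{s\le t}\alpha_s$.

All weights, ages and stopping times depend on the schedule and not on the data. All iterates lie in the unit ball. Phase $j$ takes at least $2^j$ rounds, so at most $L$ permanent probes are installed and the slots suffice. Every positive element of $\mathrm{Pa}(t)$ is $\preceq t-1$, so $O(L)$ stored vectors suffice.

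## 4 Convergence analysis and lower bounds

The lemmas for the upper bound are proved in Appendix A and those for the lower bound in Appendix B. Appendix C contains the remaining proofs.

### 4.1 Two-look upper bound

The first lemma connects the greedy weights to capacity.

**Lemma 3 (Weights).** In a call of Algorithm 2, $\alpha_t\in[0,1]$, and $\sum_{s\le t}\alpha_s$ is at least the $C'$-capacity of the first $t$ rounds of the call. Moreover, $\sum_{t\succeq p}\alpha_t/\sqrt{n_{p,t}}\le L$ for every $p$.

For a completed call, define $e_t=g_t-\nabla F(y_t)$ and
$$\Phi_t=\Delta(x_t)+\frac{\theta^2}2\|z_t-w^*\|^2,\qquad V=\sum_{t\ge1}\sum_{s\in\mathrm{Pa}(t)}\mathbb E\big[\delta(x_s,y_t)^2+\theta^2\|z_s-z_t\|^2\big].$$
The quantity $V$ measures the movement of the iterates at all dyadic scales.

**Lemma 4 (Potential bound).**
$$\theta\kappa\sum_t\alpha_t\,\mathbb E\Delta(x_t)+\frac V4\le L\,\mathbb E\Phi_0+\theta\kappa\sum_t\alpha_t\,\mathbb E\langle e_t,w^*-z_t\rangle .$$

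**Lemma 5 (Noise bound).**
$$\theta\kappa\sum_t\alpha_t\,\mathbb E\langle e_t,w^*-z_t\rangle\le\frac V4+2\theta\kappa\,\mathbb E\|e_0\|\sum_t\alpha_t .$$

**Lemma 6 (Passing to rounds).** $R(\pi')\le36L^3R(\pi)$.

**Theorem 7 (Upper bound).** For every schedule with all $K_t\ge2$, Algorithm 1 is two-look and satisfies
$$\mathbb E\Delta(\hat w)\le c\,L^{10}R(\pi),$$
where $c$ is a universal constant.

*Proof.* We first show by induction that $\mathbb E\Delta(w_j)\le\gamma_j$ for every completed phase. Smoothness gives $\Delta(w_0)\le1/2$.

Assume the claim before phase $j$. By (1), for $i<j$,
$$\mathbb E\|\mathsf p_i(\xi)\|^2\le\begin{cases}2\sigma^2+2,& i=0,\\ 2\sigma^2+4\gamma_i\le12\gamma_i,&1\le i\le j_0,\\ 4\gamma_i+4\gamma_{i-1},& i>j_0.\end{cases}$$
Each bound is at most $20v_i$. The means of the probes indexed by $I_j$ sum to $\nabla F(w_{j-1})$. So (4) and the waiting rule give $\mathbb E\|e_0\|\le|I_j|\gamma_j/(4L)\le\gamma_j/4$.

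Since $\theta^2=\gamma_j$, we also have $\mathbb E\Phi_0\le\frac92\theta^2$. Adding Lemmas 4 and 5 and using convexity,
$$\mathbb E\Delta(w_j)\le\frac{L\,\mathbb E\Phi_0}{\theta\kappa\sum_t\alpha_t}+2\,\mathbb E\|e_0\|\le\frac{\gamma_j}2+\frac{\gamma_j}2 .$$

Let $J$ be the first phase that is not completed, so that $\mathbb E\Delta(\hat w)\le4\gamma_J$. We now read a cut of $\pi'$ off the run.

Let $\tau_j$ be the last round of phase $j$, with $\tau_0=0$ and $\tau_J$ the last round of the run. Just before the last waiting round of phase $j$, some probe $i(j)\in I_j$ is still too young. Split $(\tau_{i(j)},\tau_j]$ at that moment into intervals $A^j$ and $W^j$. If the run ends during the wait, make the split at the end of the run. Lemma 3 and the stopping rule give
$$n'(A^j)\le640L^3\,\frac{v_{i(j)}}{\gamma_j^2},\qquad C'(W^j)\le2+\frac{9L\,2^j}{\kappa}\le74L^{7/2}2^j . \tag{5}$$

If $1\le j\le j_0$, then $i(j)=j-1$ and $v_{j-1}=4\gamma_j$. Hence $C'(A^j)\le\sqrt{n'(A^j)}\le51L^{3/2}2^j$. Summing over phases,
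$$C'((0,\tau_j])\le250L^{7/2}2^j\qquad\text{for }1\le j\le\min\{j_0,J\}. \tag{6}$$

If $J\le j_0$, then (6) gives a one-level cut of value $\gamma_J$ with slack $250^2L^7$.

Otherwise, the sequence $J,i(J),i(i(J)),\dots$ reaches $j_0$. For its members $j>j_0$, in increasing order, use the intervals $A^j,W^j$ at level $\gamma_j$. There are two cases.

- If $j_0\ge1$, precede these by $\emptyset,(0,\tau_{j_0}]$ at level $\gamma_{j_0}$. Here $v_i=\min\{\sigma^2,\gamma_i\}$ for all $i\ge j_0$.
- If $j_0=0$, the intervals already cover the run. Here $v_0=\sigma^2$, and $v_i=\min\{\sigma^2,\gamma_i\}$ for $i\ge1$.

In both cases, (5) and (6) give (2) with slack $250^2L^7$. Thus $\gamma_J\le250^2L^7R(\pi')$, and Lemma 6 completes the proof. ∎

### 4.2 Lower bound with unlimited reuse

We reduce the lower bound to a question about a walk. A *chain* consists of potentials $\varphi_0>\dots>\varphi_h>\varphi_{h+1}=0$ and positive integers $b_1,\dots,b_h$, called *rarities*. Put
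$$r_i=\varphi_{i-1}-\varphi_i,\qquad S=\sum_{i=1}^h\varphi_i^2\Big(\frac{b_i}{r_i}+\frac1{r_{i+1}}\Big).$$

Each example *opens* link $i$ with probability $1/b_i$, independently across examples and links. A walker starts at position $0$. In each step, a walker at position $i-1$ moves to $i$ if some example of the current batch opens link $i$.

**Lemma 8 (From chains to losses).** Suppose the walker reaches $h$ with probability at most $1/2$. Then every algorithm has
$$\mathbb E\Delta(\hat w)\ge\frac{\varphi_h}{32\max\{1,16S\}}$$
on some instance with $\sqrt{\varphi_0}$-Lipschitz losses. If $\varphi_0=2\varphi_h$, the same bound holds on an instance with $\nabla f(w^*,\xi)=0$ for all $\xi$.

A *ruler* is a block of consecutive links whose $k$th link has rarity $4^{\ell(k)}$.

**Lemma 9 (Rulers).** During any interval $W$, the walker crosses at most $6C(W)$ links of a given ruler in expectation.

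Using one rare link for each $A_j$ and one ruler for each $W_j$ gives the matching bound.

**Theorem 10 (Lower bound).** There is a universal $c>0$ such that, for every schedule and every algorithm, some instance has
$$\mathbb E\Delta(\hat w)\ge c\,L^{-5}R(\pi).$$
If $R(\pi)\le\sigma^2$, its losses can be taken $\sigma$-Lipschitz.

The last sentence shows that the characterization also holds for the smooth Lipschitz losses studied in [1]. In the original units, it applies whenever the rate is at most $\rho^2/\beta$, and so always when $\rho\ge\beta D$.

### 4.3 Lower bound without echoing

In a cut, a shortage of data comes before a shortage of steps. For one-look algorithms, the opposite order is also an obstruction.

**Theorem 11 (One-look lower bound).** There is a universal $c>0$ such that, for every schedule, every $0\le s<T$ and every one-look algorithm, some instance has
$$\mathbb E\Delta(\hat w)\ge c\min\Big\{\frac1{(1+K([s]))^2},\ \frac\sigma{\sqrt{n((s,T])}}\Big\}.$$
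If $\sigma\ge1$, its losses can be taken $\sigma$-Lipschitz.

## 5 Examples

Below, $\asymp$ hides universal constants and $1/0=\infty$.

**Corollary 12.**

(a) If $B_t=B$ and $K_t=K$, then $R(\pi)\asymp\min\{1,\ (KT)^{-2}+(BT)^{-1}+\sigma(BT)^{-1/2}\}$.

(b) If $B_t=B$ and $\sigma\ge1$, then $R(\pi)\asymp\max_{0\le s\le T}\min\{1,\ \sigma/\sqrt{Bs},\ K((s,T])^{-2}\}$.

(c) If $\sigma=0$, then $R(\pi)\asymp C([T])^{-2}$.

(d) Let $\sigma=1$, and let $\pi$ repeat the two batches $(b^2,2),(b,b)$ exactly $q$ times. For fixed $q$ and large $b$, $R(\pi)\asymp b^{-(1-2^{-q})}$.

Part (b) gives a simple rule. Up to logarithms, error $\epsilon$ is attainable exactly when $\epsilon^{-1/2}$ steps remain after $\sigma^2/\epsilon^2$ examples have arrived. Part (d) shows that cuts with arbitrarily many levels are needed. Its exponents resemble the doubly exponential initial phase of the finite-sum method in [12].

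**A single stall.** Let $\sigma=1$ and $B_t=T^4$, so that $n=T^5$. Let every lag be $2$, except for one lag of length $n$. Corollary 12(b) and Theorems 7, 10 and 11 give the following rates, including for $1$-Lipschitz losses. The one-look upper bounds are those of accelerated minibatch SGD [10, 17].

| | One look | Two looks | Unlimited reuse |
|---|---|---|---|
| Stall on the first batch | $\tilde\Theta(n^{-2/5})$ | $\tilde\Theta(n^{-2/5})$ | $\tilde\Theta(n^{-2/5})$ |
| Stall on the last batch | $\Theta(n^{-2/5})$ | $\tilde\Theta(n^{-1/2})$ | $\tilde\Theta(n^{-1/2})$ |

A guarantee of order $1/\sum_tK_t+1/\sqrt{BT}$ would give $n^{-1/2}$ in the first row, so no such guarantee holds for arbitrary lags.

## 6 Conclusion

For smooth convex losses, the value of a data pipeline is determined by its cuts, and a single echo per example realizes that value. Our upper and lower bounds differ by a factor $O(\log^{15}n)$, which we have not optimized, and the hard instances have very large dimension. The algorithm also evaluates parts of a batch separately. We leave open the rate for arbitrary schedules when only whole-batch averages are available, when some batches last a single step, or when the lags depend on the data.

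## A Proofs of the upper-bound lemmas

*Proof of Lemma 3.* By definition,
$$\sum_{s=p}^t\alpha_s\le\sqrt{n_{p,t}}\qquad\text{whenever }p\preceq t. \tag{7}$$
If $p\preceq t$ and $p<t$, then $p\preceq t-1$. So (7) at time $t-1$ shows that $\alpha_t\ge0$.

For each $t$, either $\alpha_t=1$ or (7) is an equality for some $p$. In either case, some interval $I$ ending at $t$ has total weight at least $\min\{|I|,\sqrt{n'(I)}\}$. Remove this interval and repeat. The resulting partition proves the capacity bound.

Finally, fix $p$ and put $a_t=\sqrt{n_{p,t}}$, with $a_{p-1}=0$. Since $1/a_t$ decreases, summation by parts and (7) give
$$\sum_{t\succeq p}\frac{\alpha_t}{a_t}\le\sum_{t\succeq p}\frac{a_t-a_{t-1}}{a_t}\le1+\ln\sqrt n\le L.\qquad∎$$

*Proof of Lemma 4.* Fix $t$ and write $\operatorname{avg}$ for the average over $s\in\mathrm{Pa}(t)$. Let $a=\theta\mu_t$ and $\lambda(x)=F(y_t)+\langle\nabla F(y_t),x-y_t\rangle$. Since $x_t-y_t=\frac a{1+a}(z_t-\tilde z_t)$ and $\mu_t\le\frac12$,
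$$(1+a)\|x_t-y_t\|^2\le\frac{\theta^2}4\operatorname{avg}\|z_s-z_t\|^2. \tag{8}$$
Smoothness therefore gives
$$(1+a)F(x_t)\le\operatorname{avg}\lambda(x_s)+a\lambda(z_t)+\frac{\theta^2}8\operatorname{avg}\|z_s-z_t\|^2 .$$

By (1), $\lambda(x_s)\le F(x_s)-\frac12\delta(x_s,y_t)^2$. By convexity,
$$\lambda(z_t)\le F(w^*)+\langle g_t,z_t-w^*\rangle+\langle e_t,w^*-z_t\rangle .$$
The optimality condition of the projection gives
$$a\langle g_t,z_t-w^*\rangle\le\theta^2\langle\tilde z_t-z_t,z_t-w^*\rangle=\frac{\theta^2}2\operatorname{avg}\big[\|z_s-w^*\|^2-\|z_t-w^*\|^2-\|z_s-z_t\|^2\big].$$
Combining these inequalities,
$$a\Delta(x_t)+\tfrac14\operatorname{avg}\big[\delta(x_s,y_t)^2+\theta^2\|z_s-z_t\|^2\big]\le\operatorname{avg}[\Phi_s-\Phi_t]+a\langle e_t,w^*-z_t\rangle .$$

Multiply by $|\mathrm{Pa}(t)|$, which turns $a$ into $\theta\kappa\alpha_t$, and sum over $t$. The potential terms become
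$$\sum_{k\ge0}\ \sum_{t:\,2^k\mid t}(\Phi_{t-2^k}-\Phi_t).$$
At most $L$ of the inner sums are nonempty, and each telescopes to at most $\Phi_0$. Taking expectations proves the lemma. ∎

*Proof of Lemma 5.* Write $e_t=e_0+\sum_{p\preceq t}\zeta_{p,t}$, where $\zeta_{p,t}=G_{p,t}-\nabla F(y_p)+\nabla F(y_{p^-})$. Since $\|w^*-z_t\|\le2$, the contribution of $e_0$ is at most the second term of the claim.

For the rest, define
$$\delta_p^2=\mathbb E\,\delta(y_{p^-},y_p)^2,\qquad\Omega_p=\theta^2\sum_{q\succeq p}\mathbb E\|z_q-z_{q^-}\|^2 .$$
Each $q$ is counted in at most $L$ of the $\Omega_p$, and $q^-\in\mathrm{Pa}(q)$. Hence $\sum_p\Omega_p\le LV$. Next,
$$\delta(y_{p^-},y_p)^2\le2\delta(x_{p^-},y_p)^2+2\|x_{p^-}-y_{p^-}\|^2 .$$
We have $x_0=y_0$, and each $s\ge1$ equals $p^-$ for at most $\ell(s)<|\mathrm{Pa}(s)|$ indices $p$. So (8) gives $\sum_p\delta_p^2\le2V$.

The points $y_p$, $y_{p^-}$ and $z_{p^-}$ are determined before round $p$. By (4),
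$$\mathbb E\langle\zeta_{p,t},w^*-z_{p^-}\rangle=0,\qquad\mathbb E\|\zeta_{p,t}\|^2\le2L\delta_p^2/n_{p,t}.$$
The sum $z_t-z_{p^-}=\sum_{p\preceq q\preceq t}(z_q-z_{q^-})$ has at most $L$ terms, so $\theta^2\mathbb E\|z_t-z_{p^-}\|^2\le L\Omega_p$. By Cauchy–Schwarz,
$$\theta\,\mathbb E\langle\zeta_{p,t},w^*-z_t\rangle=\theta\,\mathbb E\langle\zeta_{p,t},z_{p^-}-z_t\rangle\le\sqrt2\,L\,\delta_p\sqrt{\Omega_p/n_{p,t}} .$$

Multiply by $\kappa\alpha_t$ and sum over all pairs $p\preceq t$. By Lemma 3, the total is at most
$$\sqrt2\,\kappa L^2\sum_p\delta_p\sqrt{\Omega_p}\le\sqrt2\,\kappa L^2\sqrt{2V\cdot LV}=\frac V4.\qquad∎$$

*Proof of Lemma 6.* For each batch $t$, choose one of its $k_t$ rounds uniformly at random. For an interval $I$ of rounds, let $\tilde I$ be the set of batches whose chosen round lies in $I$. This maps partitions into consecutive intervals to partitions into consecutive intervals.

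Every round of batch $t$ has at least $B_t/(2Lk_t)$ examples, so $\mathbb E\,n(\tilde I)\le2L\,n'(I)$. By Jensen's inequality, $\mathbb E\,C(\tilde I)\le\sqrt{2L\,n'(I)}$. Partitioning $\tilde I$ into single batches and using (3) also gives $\mathbb E\,C(\tilde I)\le3|I|$. By subadditivity,
$$\mathbb E\,C(\tilde W)\le3\sqrt L\,C'(W)\qquad\text{for every interval }W.$$

An optimal cut of $\pi'$ has at most $L$ intervals. By Markov's inequality and a union bound, some choice of rounds satisfies, for all $j$,
$$n(\tilde A_j)\le4L^2n'(A_j),\qquad C(\tilde W_j)\le6L^{3/2}C'(W_j).$$
These intervals, with the same levels, satisfy (2) for $\pi$ with slack $36L^3$. ∎

## B Proofs of the lower-bound lemmas

Let $\psi$ be the function with $\psi(0)=0$ and $\psi'(a)=\min\{(a-\frac14)_+,1\}$. It is convex, nondecreasing, $1$-Lipschitz and $1$-smooth. Both $\psi$ and $\psi'$ vanish on $(-\infty,\frac14]$. Also $\psi(\frac12)=\frac1{32}$, $\psi(1)=\frac9{32}$, and
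$$\psi(a)-\psi(1)-\psi'(1)(a-1)\ge\tfrac18\qquad\text{for }a\le\tfrac12. \tag{9}$$

*Proof of Lemma 8.* Dividing all potentials by a constant divides $S$ by that constant and does not affect the walk. So assume $16S\le1$. We prove the bound $\varphi_h/32$.

**The losses.** Consider the tree of strings $\nu\in[b_1]\times\dots\times[b_i]$ with $0\le i\le h$. It has $M_i=b_1\cdots b_i$ nodes at depth $i$. Assign orthonormal vectors $u_\nu\in\mathbb R^d$ to the non-root nodes. Put $s_0=0$ and $s_i^2=\frac14\min\{r_i/b_i,r_{i+1}\}$ for $1\le i\le h$. Define
$$P_{\rm root}=\varphi_0,\qquad P_\nu(w)=s_i\sqrt{M_i}\,\langle u_\nu,w\rangle\quad(|\nu|=i\ge1).$$
An example is a uniformly random leaf $\xi=(\xi_1,\dots,\xi_h)$. Writing $\nu\xi_i$ for the string $\nu$ followed by $\xi_i$, its loss is
$$f(w,\xi)=\sum_{i=1}^h\frac{r_i}{M_{i-1}}\sum_{|\nu|=i-1}\psi\Big(\frac{P_\nu-P_{\nu\xi_i}}{r_i}\Big)+\frac{r_{h+1}}{M_h}\sum_{|\nu|=h}\psi\Big(\frac{P_\nu}{r_{h+1}}\Big).$$

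This function is convex. Call the $i$th summand layer $i$, and the last sum layer $h+1$. Terms within a layer use disjoint sets of vectors, and so do distinct layers of the same parity.

In layer $i\le h$, the gradient of each numerator has squared norm $M_{i-1}(s_{i-1}^2+b_is_i^2)\le M_{i-1}r_i/2$. The same bound holds in layer $h+1$. Hence layer $i$ is $\frac12$-smooth, and its gradient has squared norm at most $r_i/2$. Adding the odd and even layers shows that $f$ is $1$-smooth and that $\|\nabla f\|^2\le\sum_ir_i=\varphi_0$.

**The minimizer.** Take a uniformly random leaf $\lambda$. Let $a_i$ be the drop of $P$ along the $i$th edge of its path, divided by $r_i$, and let $a_{h+1}=P_\lambda/r_{h+1}$. Then $F=\mathbb E_\lambda\sum_ir_i\psi(a_i)$ and $\sum_ir_ia_i=\varphi_0=\sum_ir_i$. Therefore
$$F(w)-\varphi_0\psi(1)=\mathbb E_\lambda\sum_{i=1}^{h+1}r_i\big[\psi(a_i)-\psi(1)-\psi'(1)(a_i-1)\big].$$

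Every bracket is nonnegative, and all vanish when $P_\nu=\varphi_{|\nu|}$ for every $\nu$. This gives a minimizer of squared norm $\sum_{i=1}^h\varphi_i^2/s_i^2\le4S\le1$. Keeping only the term $i=h+1$ and using (9),
$$\Delta(w)\ge\frac{\varphi_h}8\,\Pr_\lambda\big[P_\lambda(w)\le\varphi_h/2\big]. \tag{10}$$

For the last claim of the lemma, delete layer $h+1$. All losses and their gradients then vanish when $P_\nu=\varphi_0$ for every $\nu$. Since $\varphi_0=2\varphi_h$, this occurs at a point of squared norm at most $16S\le1$. If $P_\lambda\le\varphi_h/2$, Jensen's inequality gives $\sum_{i\le h}r_i\psi(a_i)\ge\varphi_h\psi(1)$. So (10) still holds.

**Unreached nodes stay hidden.** Choose the orthonormal system uniformly at random. Let $\mathcal K_0$ contain only the root. Obtain $\mathcal K_k$ from $\mathcal K_{k-1}$ by adding $\nu\xi_{|\nu|+1}$ for every non-leaf $\nu\in\mathcal K_{k-1}$ and every example $\xi$ available at step $k$.

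These sets are closed under taking ancestors and depend only on the examples. Along the path to any fixed leaf, they evolve as the walker does. So, in expectation, at least half of the leaves are never reached.

Run the algorithm against a truncated oracle, which at step $k$ omits every term indexed by a node $\nu\notin\mathcal K_{k-1}$. Condition on the examples and on the algorithm's random seed. A query $w$ at step $k$ is then a function of $(u_\nu)_{\nu\in\mathcal K_{k-1}}$. Given these vectors, every other $u_\nu$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle u_\nu,w\rangle^2=O(1/d)$ for $\nu\notin\mathcal K_{k-1}$. The same holds for the output, treated as one extra query.

The numbers of nodes and queries do not depend on $d$. For large $d$, a union bound therefore shows that, with probability at least $3/4$,
$$|P_\nu(w)|\le\tfrac18\min_ir_i$$
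for every query $w$ and every node $\nu$ not yet reached when $w$ is queried.

On this event, all omitted terms have zero value and gradient, so the true run equals the truncated run. By (10), the expected excess risk is at least $\frac{\varphi_h}8(\frac12-\frac14)=\varphi_h/32$. Some fixed orthonormal system attains at least this average. ∎

*Proof of Lemma 9.* It suffices to prove the bound $6\min\{K(I),\sqrt{n(I)}\}$ for each interval $I$ of an optimal partition of $W$. The walker crosses at most $K(I)$ links during $I$.

For the other bound, let $q$ be the least integer with $4^q\ge2n(I)$. Each ruler link whose index is divisible by $2^q$ is opened during $I$ with probability at most $1/2$. These events are independent of one another and of the walker's position at the start of $I$. To cross $g2^q$ ruler links, the walker needs the next $g$ such links to be opened, which has probability at most $2^{-g}$. The expected number crossed is therefore at most
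$$2^q\sum_{g\ge0}2^{-g}=2^{q+1}<2\sqrt{8n(I)}<6\sqrt{n(I)}.\qquad∎$$

## C Proofs of the remaining results

*Proof of Theorem 10.* Write $R=R(\pi)$ and take an optimal cut.

**Preparing the cut.** Let $k$ be the number of levels exceeding $\sigma^2/4$. For $j\le k$ we have $C(A_j)\le\sqrt{n(A_j)}\le2\epsilon_j^{-1/2}$. If $k\ge1$, it follows that
$$C(A_1\cup\dots\cup W_k)\le3\sum_{j\le k}\epsilon_j^{-1/2}\le6\epsilon_k^{-1/2}. \tag{11}$$

Assume first that $R\le\sigma^2$. If $k\ge1$, replace the first $k$ levels by the single level $\min\{\epsilon_k,\sigma^2\}$. Give it an empty $A$ and take the union in (11) as its $W$. The value is unchanged, successive levels still fall by a factor of at least four, and (2) holds with slack $36$. Divide all levels by $36$.

Whether or not $k=0$, we now have a cut with $m\le L/2$, $\epsilon_1\le\sigma^2/4$ and $\epsilon_m\ge R/36$. Redefine $\epsilon_0=\sigma^2$. Then $n(A_j)\le\epsilon_{j-1}/\epsilon_j^2$ for every $j$.

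**The chain.** Start at $\varphi_0=\sigma^2$. For each $j=1,\dots,m$, append two parts.

- A *gate*: one link of rarity $\max\{1,4m\,n(A_j)\}$, across which the potential falls from $\epsilon_{j-1}$ to $2\epsilon_j$.
- A ruler of length $N_j=\lceil24m/\sqrt{\epsilon_j}\rceil$, across which the potential falls from $2\epsilon_j$ to $\epsilon_j$. Its $i$th link has drop $\epsilon_j2^{\ell(i)}/Z_j$, where $Z_j=\sum_{i\le N_j}2^{\ell(i)}\le N_j(1+\log_2N_j)$.

Gate $j$ is opened during $A_j$ with probability at most $1/(4m)$. By Lemma 9 and Markov's inequality, all $N_j$ links of ruler $j$ are crossed during $W_j$ with probability at most $1/(4m)$.

With probability at least $1/2$, none of these $2m$ events occurs. In that case, induction on $j$ shows that gate $j$ is uncrossed at the end of $A_j$ and that ruler $j$ is unfinished at the end of $W_j$. So Lemma 8 applies.

**Bounding $S$.** Charge to link $i$ the terms of $S$ with denominator $r_i$.

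- Gate $j$ has drop at least $\epsilon_{j-1}/2$ and rarity at most $4m\epsilon_{j-1}/\epsilon_j^2$. Its charge is at most $32m+2$. Here we use that $\varphi_0^2$ does not occur in $S$.
- The $i$th link of ruler $j$ is charged at most $8\epsilon_jZ_j2^{\ell(i)}$. The whole ruler is charged at most $8\epsilon_jZ_j^2$. This is $O(L^4)$, because $\epsilon_j\ge1/(36n)$ implies $\log N_j=O(L)$.
- The remaining term is $\varphi_h\le1$.

Thus $S=O(L^5)$. Lemma 8 gives error $\Omega(R/L^5)$ with $\sigma$-Lipschitz losses.

**The case $R>\sigma^2$.** Now (11) covers the entire original cut, so $C([T])\le6/\sqrt R$. Use a single ruler with $m=1$, $\epsilon_1=R/36$, $W_1=[T]$ and no gate. The estimates above still apply, and $\varphi_0=2\varphi_h$. The last claim of Lemma 8 gives the bound with zero variance at the optimum. ∎

*Proof of Theorem 11.* Assume $\sigma>0$, and set
$$N=1+K([s]),\qquad M=n((s,T]),\qquad\epsilon=\tfrac1{512}\min\{N^{-2},\sigma/\sqrt M\}.$$

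**The losses.** Write $w=(x,v)\in\mathbb R^d\times\mathbb R^d$. Draw a uniformly random orthonormal system $u_1,\dots,u_N$. Independently, draw a hidden vector $a$ and all examples $\xi$ from $\mathcal N(0,I/d)$. Put
$$Y_0=1,\qquad Y_i=2\sqrt N\langle u_i,x\rangle\ \ (1\le i\le N),\qquad Y_{N+1}=4\langle a,v\rangle,$$
and define
$$f(w,\xi)=\frac\epsilon N\sum_{i=1}^N\psi\big(2N(Y_{i-1}-Y_i)\big)+\epsilon\psi\big(2(Y_N-Y_{N+1})\big)+\epsilon\psi\big(\|v\|/2\big)+\frac\sigma4\langle\xi,v\rangle .$$

For the actual instance, condition $a$ on $\frac12\le\|a\|\le2$ and each example on $\|\xi\|\le2$. This preserves $\mathbb E\xi=0$ and changes all probabilities by $o(1)$ as $d\to\infty$.

The losses are then convex, with smoothness at most $\epsilon(64N^2+272N+1)\le1$. Their gradients have norm at most $21\epsilon N+\sigma/2$, which is at most $\sigma$ when $\sigma\ge1$. The population loss is nonnegative. It vanishes at a point where all $Y_i=1$ and $\|x\|,\|v\|\le\frac12$. Every example's gradient at that point has norm at most $\sigma/2$.

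By Jensen's inequality, the first two terms of $f$ sum to at least $2\epsilon\psi(1-Y_{N+1})$. Consequently,
$$\Delta(w)\ge\epsilon/32\quad\text{unless}\quad\|v\|\le1\ \text{ and }\ \langle a,v\rangle>\tfrac18. \tag{12}$$
We bound the probability of this exception under the unconditioned Gaussian law.

**The first $s$ batches.** At each step $k\le N-1$, omit the terms $i>k$ of the sum and the term containing $Y_{N+1}$. As in Lemma 8, this changes the run with probability $o(1)$. In the modified run, $a$ is independent of the $u_i$ and of everything seen through batch $s$. Now reveal all the $u_i$.

**The remaining batches.** There are at most $M$ further queries, each on a new example. Process simultaneous queries in any order. For a query $(x,v)$, first reveal $\langle a,v\rangle$. This determines
$$\lambda=-\frac{32\epsilon}\sigma\,\psi'\big(2(Y_N-Y_{N+1})\big),\qquad\lambda^2\le\frac1{256M}.$$
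Then reveal $\xi+\lambda a$. The requested value and gradient are both functions of what has been revealed.

These are linear observations of $a$, with coefficients determined by the past. Each is either exact or has independent Gaussian noise. The posterior of $a$ is therefore Gaussian with covariance
$$\frac{Q}{d\,(1+\sum\lambda^2)},$$
where $Q$ is an orthogonal projection of rank at least $d-M$.

The trace of this covariance is at least $1-\frac1{256}-\frac Md$. Since $\mathbb E\|a\|^2=1$, the posterior mean has expected squared norm at most $\frac1{256}+\frac Md$. The posterior variance in any unit direction is at most $1/d$. Hence the output satisfies
$$\mathbb E\big[\langle a,\hat v\rangle^2\,\mathbf 1\{\|\hat v\|\le1\}\big]\le\frac1{256}+\frac{M+1}d .$$

By Markov's inequality, the exception in (12) has probability at most $\frac14+o(1)$. For large $d$, some fixed instance therefore has expected excess risk at least $\epsilon/64$. ∎

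*Proof of Corollary 12.* In (a)–(c), the lower bounds on $R(\pi)$ come from one-level cuts. For the upper bounds, take an optimal cut, of value $\epsilon$. It satisfies $\sum_jn(A_j)\le2\sigma^2/\epsilon^2$.

(a) The function $k\mapsto\min\{Kk,\sqrt{Bk}\}$ is subadditive, so it equals the capacity of an interval of length $k$. Hence $|W_j|\le1/(K\sqrt{\epsilon_j})+1/(B\epsilon_j)$. Summing over the cut,
$$T\le\frac2{K\sqrt\epsilon}+\frac2{B\epsilon}+\frac{2\sigma^2}{B\epsilon^2}. \tag{13}$$
One of the three terms is at least $T/3$, which gives the claim.

(b) Inequality (13) holds with $K=1$ for arbitrary lags. If $B\le\epsilon^{-3/2}$, it gives $BT\le6\sigma^2/\epsilon^2$, and we take $s=T$.

Otherwise $\sqrt B>\epsilon_j^{-1/2}\ge C(W_j)$, which forces $C(W_j)=K(W_j)$ for every $j$. Let $s$ be the endpoint of the last nonempty $A_j$, or $0$ if there is none. Then $K((s,T])\le2/\sqrt\epsilon$. If that last index has $j\ge2$, then $B\le n(A_j)\le\epsilon_{j-1}/\epsilon^2$, so
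$$B\sum_{i<j}|W_i|\le2B\epsilon_{j-1}^{-1/2}\le2/\epsilon^2 .$$
In all cases $Bs\le4\sigma^2/\epsilon^2$, as required.

(c) Every $A_j$ is empty, so $C([T])\le\sum_j\epsilon_j^{-1/2}\le2/\sqrt\epsilon$.

(d) Make each large batch its own $W_j$ and each small batch its own $A_j$, with $A_1$ and $W_{q+1}$ empty. For large $b$, the levels $\epsilon_1=\frac14$ and $\epsilon_{j+1}=\sqrt{\epsilon_j/b}$ form a cut of the stated order.

Conversely, in a cut of value greater than $1/b$, no $W_j$ contains a small batch and no $A_j$ contains a large one. Each of the $q$ small batches is therefore a separate $A_j$. Each imposes $b\epsilon_j\le\sqrt{b\min\{1,\epsilon_{j-1}\}}$, and together they give $b\epsilon\le b^{2^{-q}}$. ∎
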